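# Nearly Tight Bounds for Distributed Low Rank Approximation of Fast-Growing Functions of a Tall Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $s$ servers holds a signed integer $n\times d$ matrix $A^t$, and the goal is a rank-$k$ approximation of $A=f(\sum_tA^t)$ with additive error $\varepsilon\|A\|_F^2$. Woodruff and Zhong gave a protocol for functions $f$ of at most linear growth. They asked about other functions, and about lower bounds for additive error. We address both questions for every $f$ such that $f(0)=0$ and $|f(x)|$ is a nondecreasing function of $|x|$. For an explicit quantity $\Phi$ determined by the growth of $f$, we give a protocol with $\tilde O(s(\Phi+kd/\varepsilon^2))$ bits. We show that $\Omega(s\Phi/\log(k/\varepsilon))$ bits are necessary if $k\ge2$, $d\ge4k$, $\varepsilon$ is below a constant, and $\Phi$ exceeds a constant times $kd/\varepsilon^2$. For $f(x)=|x|^p$ with $p>1$, such $k,d,\varepsilon$, large enough $n$ and a large enough polynomial range of entries, the communication complexity is therefore
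$$\tilde\Theta\Big(s\,n^{1-1/p}\big[d^{1-1/p}(k/\varepsilon)^{1/p}+d^{1-2/p}(k/\varepsilon)^{2/p}+k\varepsilon^{-2/p}\big]\Big).$$

## I. Introduction

Data collected at several sites is often added up and then transformed before its principal components are computed. Woodruff and Zhong [1] showed that this needs little communication if the transformation dampens large values. Powers, exponentials and thresholds do the opposite. An entry that is inconspicuous in the sum can then dominate the transformed matrix, and the servers have to search for it. We determine how the cost of this search depends on the function, the dimensions, the rank and the accuracy.

**The model.** We use the generalized partition model of [1]. Server $t\in[s]$, $s\ge2$, holds $A^t\in\mathbb Z^{n\times d}$ and communicates with server 1, which decides who speaks next. The entries of $X=\sum_tA^t$ lie in $[-M,M]$ for a known integer $M$. Local entries may have either sign and magnitude up to $100sndM$. The global matrix has entries $A_{i,j}=f(X_{i,j})$. Randomness is public, and the cost is the worst-case total number of bits.

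We call $f$ *monotone* if $f(0)=0$, $f(M)\ne0$, and $|f(x)|$ is a nondecreasing function of $|x|$. We assume this throughout and write $z=f^2$.

**Approximate PCA.** Let $k\le d$ and $0<\varepsilon\le1/2$. With probability at least $2/3$, server 1 must output an orthogonal projection $P$ of rank at most $k$ such that
$$\|A-AP\|_F^2\le\|A-[A]_k\|_F^2+\varepsilon\|A\|_F^2,$$
where $[A]_k$ is a best rank-$k$ approximation. Relative error $1+\varepsilon$ implies this guarantee, so our lower bounds also apply to relative error.

**Our contributions.** Define
$$\Psi(m,N)=\max_{\substack{1\le x\le y\le M\\ z(y)>0}}\frac{x^2}{y^2}\min\Big\{m,\ N\frac{z(y)}{z(x)}\Big\},\qquad
\Phi=\max_{k\le r\le d}\Psi\Big(nr,\ \frac k\varepsilon+\frac{k^2}{\varepsilon^2r}\Big).$$
Here $x,y,r$ are integers and $z(y)/0=\infty$. Informally, $\Psi(m,N)$ is the cost per server of drawing $N$ out of $m$ entries with probabilities proportional to $z$.

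*Upper bound:* For every monotone $f$, $\tilde O(s(\Phi+kd/\varepsilon^2))$ bits suffice (Theorem 1). Drawing the usual $k/\varepsilon^2$ rows [3] from the whole matrix would give the bound $\Psi(nd,k/\varepsilon^2)$ in place of $\Phi$, which can be polynomially larger. We draw only $\tilde O(k/\varepsilon)$ rows in that way. The remaining rows are found by searching random sets of columns, with more samples taken from smaller sets.

*Lower bound:* There are absolute constants $C_0,\varepsilon_0$ such that $\Omega(s\Phi/\log(k/\varepsilon))$ bits are needed if $k\ge2$, $d\ge4k$, $\varepsilon\le\varepsilon_0$ and $\Phi\ge C_0kd/\varepsilon^2$ (Theorem 3). This holds for any number of rounds. In this range the two bounds match up to logarithmic factors.

*Applications:* For $|x|^p$, Theorem 4 of [1] gives $\tilde\Omega(n^{1-1/p}d^{1-4/p})$ bits for constant relative error. In the range above, with $M\ge\sqrt{nd}$, we improve this by a factor $\tilde\Omega(sd^{3/p}(k/\varepsilon)^{1/p})$, and we do so for additive error. For entrywise squaring, the bound $\tilde\Omega(\sqrt n/d)$ becomes
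$$\tilde\Theta\big(s\sqrt n\,(\sqrt{dk/\varepsilon}+k/\varepsilon)\big).$$
Section VI also treats exponentials and thresholds.

**Related work.** Length-squared sampling is due to [2], [3]. Linear $f$ is treated in [4], [5]. The streaming algorithms of [6], [7] for transformed matrices concentrate on $\log(1+|x|)$. Conditions on $z(y)/z(x)$ versus $(y/x)^2$ also govern which sums $\sum_iz(x_i)$ can be estimated in small space [8], [9]. For nonnegative local inputs, moments can be estimated without polynomial dependence on the dimension [4], [22]. Our lower bounds use signed inputs.

The lower bound uses the $L_\infty$ gadget of Bar-Yossef et al. [10] and symmetrization [15]. Woodruff and Zhang [11] combined disjointness with a gap problem to prove an $\tilde\Omega(n^{1-2/q}/\varepsilon^{4/q})$ streaming bound for the $q$-th moment. Per server, the last term in our formula for powers is $k$ times this bound at $q=2p$.

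Lemma 8 is a counterpart of an inequality of Hadar et al. [12], with the divergence reversed and the information measured on independent inputs. It is also close in spirit to the rectangle inequality of [13]. Measuring information under the null hypothesis to handle sparse signals follows [14]. Our sampler is a form of precision sampling [16], [17].

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\mu_1(G)\ge\mu_2(G)\ge\cdots$ for the eigenvalues of a positive semidefinite matrix $G$. Let $\mathrm{top}_k(G)=\sum_{i\le k}\mu_i(G)$. The required guarantee is equivalent to
$$\mathrm{top}_k(A^TA)-\mathrm{tr}(PA^TA)\le\varepsilon\|A\|_F^2 .$$

Let $L=\lceil C\log(sndM/\varepsilon)\rceil$ for a large constant $C$. The tilde notation hides powers of $L$. "With high probability" means with probability $1-e^{-\Omega(L)}$. All constants are independent of $f$. The definition of $\Psi$ gives $\min\{m,N\}\le\Psi(m,N)\le m$, and
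$$\Psi(m',N')\le c\,\Psi(m,N)\quad\text{whenever } m'\le cm,\ N'\le cN.\tag{1}$$

We write $\hat G\approx_{\eta,\lambda}G$ if
$$(1-\eta)(G+\lambda I)\preceq\hat G+\lambda I\preceq(1+\eta)(G+\lambda I).$$
By the min-max principle, this implies $\mu_i(\hat G)+\lambda=(1\pm\eta)(\mu_i(G)+\lambda)$ for every $i$.

## III. Sampling based approximation

In this section $0<\eta\le1/2$, $\lambda>0$, $H=G+\lambda I$ and $\hat H=\hat G+\lambda I$. The matrix $P^*$ projects onto the top $k$ eigenvectors of $G$. The three lemmas are variants of standard facts on ridge sampling [20] and eigenspace perturbation [21].

**Lemma 1.** *Let $G=\sum_ib_ib_i^T$ have dimension at most $d$. Let $K_i$ be independent Poisson variables with means $t_i\ge L|b_i|^2/(\eta^2\lambda)$. With high probability, $\sum_{i:t_i>0}(K_i/t_i)b_ib_i^T\approx_{\eta,\lambda}G$.*

*Proof.* Conjugate by $H^{-1/2}$ and write each $K_i$ as a limit of binomial variables. Every summand has norm at most $\eta^2/L$. The expectations sum to at most $I$, so the matrix variance is at most $\eta^2/L$. The matrix Bernstein inequality [19] bounds the failure probability by $2de^{-3L/8}$. ∎

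**Lemma 2.** *If $\hat G\approx_{\eta,\lambda}G$ and $P$ projects onto the top $k$ eigenvectors of $\hat G$, then*
$$\mathrm{top}_k(G)-\mathrm{tr}(PG)\le4\eta k(\lambda+\mu_k(G)).$$

*Proof.* Call the left side $\Delta$. Let $P^+$ project onto the sum of the ranges of $P$ and $P^*$. Then $P^+-P$ and $P^+-P^*$ are projections of the same rank, at most $k$. Hence
$$\begin{aligned}0\ge\mathrm{tr}((P^*-P)\hat H)&\ge(1-\eta)\,\mathrm{tr}((P^+-P)H)-(1+\eta)\,\mathrm{tr}((P^+-P^*)H)\\&=(1-\eta)\Delta-2\eta\,\mathrm{tr}((P^+-P^*)H).\end{aligned}$$
The last trace is at most $k(\lambda+\mu_k(G))$, because $P^+-P^*$ is orthogonal to $P^*$. ∎

If we only want a subspace that contains a good solution, the loss can be quadratic in $\eta$.

**Lemma 3.** *Let $\hat G\approx_{\eta,\lambda}G$. Let $Q$ have at least $k$ orthonormal columns, whose span contains all eigenvectors of $\hat G$ with eigenvalue above $\lambda$. Then $\mathrm{top}_k(G)-\mathrm{top}_k(Q^TGQ)$ is at most $4k\lambda$. If $\mu_k(G)\ge3\lambda$, it is at most $16\eta^2k\lambda$.*

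*Proof.* Let $P_\perp$ project onto the eigenvectors of $\hat G$ with eigenvalue at most $\lambda$, and put $Y=P_\perp P^*H^{1/2}$. We have $Q^TGQ\succeq Q^TP^*GP^*Q$, and the right side has rank at most $k$. So the loss is at most
$$\mathrm{tr}(P_\perp P^*GP^*)\le k\|Y\|^2 .$$
Also $P_\perp HP_\perp\preceq2P_\perp\hat HP_\perp\preceq4\lambda I$. Thus $\|Y\|\le\|P_\perp H^{1/2}\|\le2\sqrt\lambda$, which gives the first claim.

Write $\hat H-H=H^{1/2}EH^{1/2}$ with $\|E\|\le\eta$. Multiplying by $P_\perp$ on the left and by $P^*H^{-1/2}$ on the right gives
$$(\hat HP_\perp)\,Y\,(H^{-1}P^*)-Y=P_\perp H^{1/2}EP^*.$$
We have $\|\hat HP_\perp\|\le2\lambda$. If $\mu_k(G)\ge3\lambda$, then $\|H^{-1}P^*\|\le1/(4\lambda)$. Therefore $\|Y\|\le\|Y\|/2+2\eta\sqrt\lambda$, which gives the second claim. ∎

## IV. A protocol for distributed PCA

We may assume that $A\neq0$ and that $1/\varepsilon$ is a power of two. We use two subroutines, built in Section V.

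The first finds $\hat F$ with $\|A\|_F^2\le\hat F\le500\|A\|_F^2$, with probability $0.98$, using $\tilde O(s\Psi(nd,1))$ bits. Let $a_i$ be the $i$-th row of $A/\sqrt{\hat F}$, written as a column. Let $G=\sum_ia_ia_i^T$, so that $\mathrm{tr}\,G\le1$.

The second is **Sample**$(\omega)$. It takes column weights $\omega_j$, of which $c$ are nonzero, and defines rates $t_i=\sum_j\omega_ja_{i,j}^2$. It produces independent counts $K_i\sim\mathrm{Poisson}(t_i)$. Server 1 learns $K_i$ and $a_i$, and hence $t_i$, whenever $K_i>0$. Given a bound $N\ge\max\{1,\sum_it_i\}$, the cost is $\tilde O(s(\Psi(nc,N)+Nd))$.

**Algorithm 1: Compute $P$.**

1. Compute $\hat F$. Run **Sample** with all weights equal to $4Lk/\varepsilon$, and set $\hat G_1=\sum_i(K_i/t_i)a_ia_i^T$.
2. Let $r$ be the least element of $\{k,2k,4k,\dots,k/\varepsilon\}$ with $\mu_k(\hat G_1)\ge5/r$. If there is none, let $r=k/\varepsilon$. Set $\lambda=1/r$, $\delta=\varepsilon r/k$ and $N_0=L^3r/\delta^2$.
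3. Let the columns of $Q$ be the eigenvectors of $\hat G_1$ with eigenvalue above $\lambda$. If there are fewer than $k$, extend them to $k$ orthonormal vectors. Let $Q_j$ be row $j$ of $Q$, and let $\ell_j$ be $|Q_j|^2+1/d$ rounded up to a power of two.
4. For $0\le h\le\log_2(1/\delta)$ and $j\in[d]$, draw independent bits $\xi_{h,j}$ with means $p_{h,j}=\min\{1,L^22^h\ell_j\}$.
5. Run **Sample** once with all weights equal to $\delta N_0$, and once for each $h$ with weights $2^{-h}N_0\xi_{h,j}/p_{h,j}$. Let $K_i'$ and $t_i'$ be the total count and total rate of row $i$ in these runs.
6. Let $P'$ project onto the top $k$ eigenvectors of $\hat G_2=\sum_i(K'_i/t'_i)Q^Ta_ia_i^TQ$. Output $P=QP'Q^T$.

The rates in step 5 are $t_i'=N_0\sigma(a_i)$, where
$$\sigma(a)=\delta|a|^2+\sum_h2^{-h}\sum_j\frac{\xi_{h,j}}{p_{h,j}}a_j^2 .$$
A row that is concentrated on a few coordinates may be missed by the small column sets. The next lemma shows that the larger sets make up for this, in spite of their lower rates.

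**Lemma 4.** *For fixed $Q$ and $a$, we have $\sigma(a)\ge|Q^Ta|^2/(32L)$ with probability at least $1-e^{-L/32}$.*

*Proof.* By scaling, assume $|Q^Ta|=1$. The vector $v=QQ^Ta$ satisfies $|v|=1$, $v_j^2\le\ell_j$ and $\sum_j|a_jv_j|\ge1$.

Coordinates with $|a_j|\le|v_j|/2$ contribute at most $1/2$ to this sum. If the coordinates with $|a_j|>|v_j|/\delta$ contribute at least $1/4$, then $\delta|a|^2\ge1/4$ and we are done.

Otherwise, for one of the at most $L$ levels $h$, the set
$$S=\{j:2^{h-1}|v_j|<|a_j|\le2^h|v_j|\}$$
contributes at least $1/(4L)$. Then $Y=\sum_{j\in S}2^hv_j^2\xi_{h,j}/p_{h,j}$ has mean at least $1/(4L)$. Each of its terms is deterministic or at most $1/L^2$. By a Chernoff bound, $Y\ge1/(8L)$ with probability at least $1-e^{-L/32}$. Level $h$ contributes at least $Y/4$ to $\sigma(a)$. ∎

**Theorem 1.** *For every monotone $f$, additive error $\varepsilon$ can be achieved with probability $0.9$, in $O(1)$ rounds, with $\tilde O(s(\Phi+kd/\varepsilon^2))$ bits.*

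*Proof.* We show that Algorithm 1 has error $O(\varepsilon)$. By (1), rescaling $\varepsilon$ changes $\Phi$ by only a constant factor. Note that $k\delta\lambda=\varepsilon$.

By Lemma 1 and a union bound, with high probability $\hat G_1\approx_{\eta,1/r}G$ with $\eta=\frac12\sqrt{\varepsilon r/k}$, simultaneously for all candidates $r$ in step 2. This has three consequences.

- If $\mu_i(\hat G_1)>\lambda$, then $\mu_i(G)>\lambda/3$. So $Q$ has at most $3r$ columns, and $\sum_j\ell_j\le8r$.
- We have $\mu_k(G)\le22\lambda$. For $r=k$ this follows from $\mathrm{tr}\,G\le1$. Otherwise the test failed at $r/2$, so $\mu_k(G)+2\lambda\le2(10\lambda+2\lambda)$.
- If the test succeeded at $r$, then $\mu_k(G)\ge3\lambda$. If it did not, then $k\lambda=\varepsilon$. In both cases Lemma 3 gives $\mathrm{top}_k(G)-\mathrm{top}_k(Q^TGQ)\le4\varepsilon$.

By Lemma 4, with high probability all rows satisfy $t_i'\ge4L|Q^Ta_i|^2/(\delta^2\lambda)$. Lemma 1 then gives $\hat G_2\approx_{\delta/2,\lambda}Q^TGQ$. Since $\mu_k(Q^TGQ)\le22\lambda$, Lemma 2 bounds the loss in step 6 by $46k\delta\lambda=46\varepsilon$. The total error for $A$ is at most $50\varepsilon\hat F=O(\varepsilon)\|A\|_F^2$.

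It remains to bound the cost. The two runs on all columns have total rate $\tilde O(k/\varepsilon)$, and $\Psi(nd,k/\varepsilon)\le\Phi$.

At level $h$, put $r_h=2^hr\ge k$. The expected number of columns is at most $8L^2r_h$. The expected total rate is at most $2^{-h}N_0=L^3k^2/(\varepsilon^2r_h)$. With probability $0.99$, none of these quantities exceeds its bound by a factor of more than $200L$. We give **Sample** these inflated rate bounds, and abort if the communication budget is exceeded. By (1), the search at level $h$ costs each server
$$\tilde O\Big(\Psi\big(n\min\{d,r_h\},\ k^2/(\varepsilon^2r_h)\big)\Big)=\tilde O(\Phi).$$
All total rates are $\tilde O(k/\varepsilon^2)$, so collecting the rows costs $\tilde O(skd/\varepsilon^2)$. The runs in step 5 are carried out in parallel. ∎

## V. A sampler for monotone functions

**Theorem 2.** *The two subroutines of Section IV can be implemented in $O(1)$ rounds at the stated costs. For **Sample**, we assume that the nonzero weights lie in $[1,e^L]$ and have $O(L)$-bit descriptions. Its output then agrees with the stated one with high probability.*

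The weights in Algorithm 1 meet these assumptions.

### A. Finding large entries

We use CountSketch [18]. For an integer $\kappa\geq1$ and a vector of length at most $nd$, it is a linear sketch with $O(\kappa L)$ integer counters. With high probability it estimates every coordinate to within $\frac14\sqrt{\mathrm{tail}/\kappa}$. Here $\mathrm{tail}$ is the squared norm of the vector after its $\kappa$ largest coordinates are removed.

**Lemma 5.** *Fix $N\ge1$ and a public set of at most $m$ positions $e$, with public weights $\omega_e\in[1,e^L]$. Suppose $W=\sum_e\omega_ez(X_e)>0$. Let $\tau_e$ be public independent exponential variables of mean 1. With $\tilde O(s\Psi(m,N))$ bits, server 1 obtains a list of positions with their values $X_e$. With high probability, the list contains every $e$ with $\omega_ez(X_e)/\tau_e\ge W/N$. The protocol need not know $W$.*

*Proof.* Call such positions *wanted*. With high probability all $\tau_e$ lie in $[e^{-L},L]$. The positions then fall into $O(L)$ public classes $I_b=\{e:b\le\tau_e/\omega_e<2b\}$, where $b$ is a power of two.

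Fix $b$ and let $\theta=bW/N$. Since $\Pr[e\in I_b]\le2b\omega_e$, the sum
$$\sum_{e\in I_b}\min\{1,z(X_e)/\theta\}$$
has mean at most $2N$. By a Chernoff bound, it is at most $N'=O(LN)$ with high probability.

Suppose that $I_b$ contains wanted positions, and let $y$ be the least $|X_e|$ among them. Then $z(y)\ge\theta$. For $1\le x\le y$, let $n_x$ count the positions of $I_b$ with $|X_e|\ge x$. Each of them adds at least $z(x)/z(y)$ to the sum above. Hence
$$n_x\le\min\{m,N'z(y)/z(x)\}\le\Psi(m,N')\,y^2/x^2 .$$
It follows that, for a known integer $\kappa=O(L^2\Psi(m,N))$,
$$\sum_{e\in I_b}\min\{X_e^2,y^2\}=\sum_{x=1}^y(2x-1)n_x\le\kappa y^2 .$$

Thus at most $\kappa$ entries of the class have magnitude $y$ or more, and $\mathrm{tail}\le\kappa y^2$. The servers send CountSketches of the class. Server 1 adds them and estimates each entry to within $y/4$.

A wanted position has an estimate of magnitude at least $3y/4$. Every position with such an estimate has $|X_e|\ge y/2$, and there are at most $4\kappa$ of those. So server 1 requests the exact values of the $4\kappa$ positions with the largest estimates in magnitude. ∎

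### B. The sampler

*Proof of Theorem 2.* Let $F=\|A\|_F^2$. Apply Lemma 5 to all positions, with unit weights and $N=5$. The variable $\tau^*=\min_e\tau_e/z(X_e)$ is exponential with rate $F$, so it lies in $[0.01/F,5/F]$ with probability above $0.983$. In that case the minimizer is wanted, and we take $\hat F=5/\tau^*$.

For **Sample**, server 1 broadcasts the weights. We apply Lemma 5, with fresh randomness, to the $nc$ positions of nonzero weight. View $\tau_e$, for $e=(i,j)$, as the first arrival of an independent unit-rate Poisson process. Let $K_e$ count the arrivals up to time $\omega_ja_{i,j}^2$.

If $K_e>0$, then $\omega_jz(X_e)/\tau_e\ge\hat F\ge W/N$, so $e$ is wanted. Server 1 generates the later arrivals itself and sets $K_i=\sum_jK_{(i,j)}$. It then collects the rows with $K_i>0$. With high probability there are $O(N+L)$ of them. ∎

## VI. Applications

The lower bounds in this section come from Theorem 3 below. They assume $k\ge2$, $d\ge4k$ and $\varepsilon\le\varepsilon_0$.

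### A. Powers

**Corollary 1.** *Let $|f(x)|=|x|^p$ with $p>1$, and let $M\ge\sqrt{nd}$ and $n\ge2/\varepsilon^2$. Then*
$$\Phi=\Theta\Big(n^{1-1/p}\big[d^{1-1/p}(k/\varepsilon)^{1/p}+d^{1-2/p}(k/\varepsilon)^{2/p}+k\varepsilon^{-2/p}\big]\Big).$$
*If $\Phi\ge C_0kd/\varepsilon^2$, the communication complexity is $\tilde\Theta(s\Phi)$.*

*Proof.* Let $1\le N\le m\le nd$. For $b=y/x$ we have $\min\{m,Nb^{2p}\}\le m^{1-1/p}N^{1/p}b^2$. The choice $x=1$, $y=\lceil(m/N)^{1/(2p)}\rceil$ attains this within a factor of 4. So $\Psi(m,N)=\Theta(m^{1-1/p}N^{1/p})$.

Since $n\ge2/\varepsilon^2$, this applies to every term in the definition of $\Phi$. Therefore
$$\Phi=\Theta\Big(n^{1-1/p}\max_{k\le r\le d}\big[r^{1-1/p}(k/\varepsilon)^{1/p}+r^{1-2/p}(k/\varepsilon)^{2/p}\big]\Big).$$
Each summand is monotone in $r$, which gives the formula. Now apply Theorems 1 and 3. ∎

The condition on $\Phi$ holds once $n^{1-1/p}\ge Cd/\varepsilon^2$ for a large constant $C$. For $p=2$ it also holds once $n\ge Ckd/\varepsilon^3$.

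The formula changes character at $p=2$. In the range $d\le k/\varepsilon$, it does not depend on $d$ when $p\le2$, and it grows as $d^{1-2/p}$ when $p>2$.

### B. Exponentials and thresholds

Suppose that some integer $1\le x\le M/2$ has $z(2x)>0$ and $z(2x)\ge nd\,z(x)$. Then $\Phi\ge nd/4$. For $n\ge4C_0k/\varepsilon^2$, sending all the data is therefore optimal up to logarithmic factors.

This applies to $f=\sinh$ when $M\ge2\lceil\ln(nd)\rceil$. It also applies to the function that zeroes all values of magnitude at most $T$ and keeps the others, for an integer $1\le T\le M/2$.

### C. Nearly linear functions

The growth condition in [1] is that $x^2/z(x)$ is nondecreasing. It gives $\Psi(m,N)\le N$, so Theorem 1 uses $\tilde O(skd/\varepsilon^2)$ bits. The same bound holds for $f(x)=x\log(1+|x|)$, which violates the condition.

More generally, fix $s,d,k,\varepsilon$ and let $M$ be polynomial in $n$. Then $\Phi=\Theta(\Psi(n,1))$ by (1). So a monotone $f$ admits a protocol with $\mathrm{polylog}(n)$ bits if and only if $\Psi(n,1)\le\mathrm{polylog}(n)$.

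## VII. Lower bounds for additive error algorithms

### A. Notation

Information $I$, entropy $\mathsf H$ and divergence $\mathrm{KL}$ are measured in nats. The Hellinger distance is given by $\mathsf h^2(\mu,\nu)=1-\sum_\pi\sqrt{\mu(\pi)\nu(\pi)}$. It is a metric, its square is jointly convex, and total variation distance is at most $\sqrt2\,\mathsf h$.

For a private-coin two-player protocol, $\Pi_{u,v}$ is the distribution of the transcript $\Pi$ on inputs $u,v$. We use the following standard facts; see [10] for the first two.

- **(F1)** If $Z$ is uniform on two inputs, then $I(\Pi;Z)$ is at least $\ln2$ times the squared Hellinger distance between their transcript distributions.
- **(F2)** We can write $\Pi_{u,v}(\pi)=\alpha_\pi(u)\beta_\pi(v)$. Moreover, $\mathsf h^2(\Pi_{u,v},\Pi_{u',v})\le2\mathsf h^2(\Pi_{u,v},\Pi_{u',v'})$.
- **(F3)** If $Z=(Z_i)$ has independent coordinates, the chain rule gives $\sum_iI(\Pi;Z_i)\le I(\Pi;Z)\le\sum_iI(\Pi;Z_i\mid Z_{-i})$.

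We write $I_J$ for the projection onto the coordinates in $J$.

### B. The lower bound and four lemmas

**Theorem 3.** *There are absolute constants $C_0,\varepsilon_0>0$ with the following property. Let $f$ be monotone, $k\ge2$, $d\ge4k$, $\varepsilon\le\varepsilon_0$ and $\Phi\ge C_0kd/\varepsilon^2$. Then every protocol with additive error $\varepsilon$ uses $\Omega(s\Phi/\log(k/\varepsilon))$ bits.*

We first reduce to two players.

**Lemma 6.** *Suppose Alice has an integer matrix $X^A$ with entries in $[0,M]$, and Bob has $X^B$ with entries in $[-M,0]$. An $s$-server protocol of cost $\mathcal C$ gives a two-player protocol of cost $O(\mathcal C/s+1)$ in which Bob solves the problem for $X=X^A+X^B$ with probability $0.64$.*

*Proof.* Publicly draw a uniform $t\in\{2,\dots,s\}$, and matrices $Y^2,\dots,Y^s$ with independent entries uniform in $[100ndM]$. Server $t$ gets $Y^t+X^A$. Every other server $t'\ge2$ gets $Y^{t'}$, and server 1 gets $X^B-\sum_{t'\ge2}Y^{t'}$. Alice simulates server $t$ and Bob simulates the rest. If they exchange more than $100\mathcal C/(s-1)$ bits, they stop and output $0$.

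Consider the distribution in which each server $t'\ge2$ holds $Y^{t'}$ and server 1 holds $X$ minus their sum. It does not depend on $t$, so under it they stop with probability at most $0.01$. For each $t$, the simulated input is within total variation distance $0.01$ of this distribution. The success probability is thus at least $2/3-0.02$. ∎

Next is the gadget of [10]. For an integer $B\ge1$, consider the path
$$(0,0),(1,0),(1,1),(2,1),\dots,(B,B).$$
To draw a *noise pair* $Z$, choose a uniform edge $D$ of this path and then a uniform endpoint of $D$. Given $D$, only one coordinate of $Z$ is random, so one player can draw it privately.

**Lemma 7.** *For a private-coin protocol on $\{0,\dots,B\}^2$, let $\iota=I(\Pi;Z\mid D)$ for a noise pair $Z$. Then any two inputs have transcript distributions at squared Hellinger distance $O(B^2\iota)$. If $Z'$ is uniform on $\{0,B\}^2$, then $I(\Pi;Z')=O(B^2\iota)$.*

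*Proof.* By (F1), the squared distances along the $2B$ edges sum to $O(B\iota)$. The triangle inequality and Cauchy–Schwarz give $\mathsf h^2(\Pi_{u,u},\Pi_{v,v})=O(B^2\iota)$. By (F2), the same bound holds for $\mathsf h^2(\Pi_{v,v},\Pi_{u,v})$. The triangle inequality now gives the first claim.

Let $\bar\Pi$ be the average of the four distributions arising from $Z'$. Each satisfies $\Pi_{u,v}\le4\bar\Pi$, so
$$\mathrm{KL}(\Pi_{u,v}\|\bar\Pi)\le\sum_\pi\frac{(\Pi_{u,v}(\pi)-\bar\Pi(\pi))^2}{\bar\Pi(\pi)}\le18\,\mathsf h^2(\Pi_{u,v},\bar\Pi).$$
Convexity gives the second claim. ∎

The next lemma measures information only on *uncorrelated* inputs. We need this because a protocol may spend most of its communication on a correlated column once it has found one.

**Lemma 8.** *Let Alice and Bob hold $U,V\in\{\pm1\}^t$. The pairs $(U_i,V_i)$ are independent, with uniform marginals and $\mathbb E\,U_iV_i=\rho$, where $|\rho|\le1/8$. Let $\Pi^\rho$ be the transcript distribution of a private-coin protocol. Then*
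$$\mathrm{KL}(\Pi^0\|\Pi^\rho)\le5\rho^2I_0(\Pi;U,V),$$
*where $I_0$ is computed at $\rho=0$.*

*Proof.* Fix a transcript $\pi$ of positive probability. By (F2), at $\rho=0$ the law of $(U,V)$ given $\pi$ is a product $\mu\times\nu$. With $v_i=1+\rho U_iV_i$,
$$\Pi^\rho(\pi)/\Pi^0(\pi)=\mathbb E_{\mu\times\nu}\prod_iv_i .$$
Put $a_i=\mathbb E_\mu[U_i\mid U_{<i}]$, $b_i=\mathbb E_\nu[V_i\mid V_{<i}]$ and
$$w_i=1+\rho(U_i-a_i)(V_i-b_i)\ge\tfrac12 .$$
Let $\gamma$ have density $\prod_iw_i$ with respect to $\mu\times\nu$. Under $\gamma$, given both pasts, $U_i$ and $V_i$ still have means $a_i$ and $b_i$. So $\gamma$ is a coupling of $\mu$ and $\nu$. The conditional covariance of $U_i$ and $V_i$ is $\rho(1-a_i^2)(1-b_i^2)$.

**Claim:** *For all functions $\phi,\psi$,*
$$|\mathrm{Cov}_\gamma(\phi(U),\psi(V))|\le\tfrac{|\rho|}2(\mathrm{Var}_\mu\phi+\mathrm{Var}_\nu\psi).$$

To see this, write $\phi-\mathbb E\phi=\sum_i\phi_i(U_{<i})(U_i-a_i)$, and expand $\psi$ in the same way. Under $\gamma$, these terms are martingale differences for the joint past. The covariance is therefore
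$$\rho\sum_i\mathbb E_\gamma[\phi_i\psi_i(1-a_i^2)(1-b_i^2)].$$
The expression in brackets has magnitude at most $\frac12(\phi_i^2(1-a_i^2)+\psi_i^2(1-b_i^2))$. Summing proves the claim.

Now condition on both pasts. Since $\ln x\ge1-1/x$ and $v_i\ge1/2$,
$$w_i\ln(v_i/w_i)\ge(v_i-w_i)-2(v_i-w_i)^2 .$$
Under $\mu\times\nu$, the variable $v_i-w_i=\rho(a_iV_i+b_i(U_i-a_i))$ has conditional mean $\rho a_ib_i$. Its conditional second moment is at most $\rho^2(a_i^2+b_i^2)$. Jensen's inequality, followed by the claim applied to $a_i$ and $b_i$, gives
$$\begin{aligned}\ln\frac{\Pi^\rho(\pi)}{\Pi^0(\pi)}&\ge\sum_i\mathbb E_\gamma\ln\frac{v_i}{w_i}\ge\sum_i\mathbb E_\gamma\big[\rho a_ib_i-2\rho^2(a_i^2+b_i^2)\big]\\&\ge\rho\langle\mathbb E_\mu U,\mathbb E_\nu V\rangle-\tfrac52\rho^2\sum_i(\mathbb E_\mu a_i^2+\mathbb E_\nu b_i^2).\end{aligned}$$
By Pinsker's inequality and the chain rule, the last sum is at most $2\,\mathrm{KL}(\mu\times\nu\|\text{uniform})$.

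Average over $\pi\sim\Pi^0$. The inner product averages to $\mathbb E_0\langle U,V\rangle=0$, and the divergence averages to $I_0(\Pi;U,V)$. ∎

Our instances are supported on the first $r$ columns, where $4k\le r\le d$. They have a set $J\subseteq[r]$ of $k-1$ *planted* columns. Call $A$ *good* if
$$A^TA=uu^T+wI_{[r]}+gI_J+E$$
for some $u$ supported on $[r]$, $w\ge0$ and $g>0$, where

- $\varepsilon\|A\|_F^2\le kg/100$, and
- $|\mathrm{tr}(P'E)|\le kg/100$ for every projection $P'$ of rank at most $k$.

**Lemma 9.** *If $A$ is good and $P$ has additive error $\varepsilon$, then $\sum_{j\in J}P_{j,j}\ge0.94(k-1)$.*

*Proof.* Compare $P$ with a rank-$k$ projection inside the first $r$ coordinates whose range contains $u$ and the coordinate vectors of $J$. This gives
$$|u|^2+wk+g\sum_{j\in J}P_{j,j}\ge|u|^2+wk+g(k-1)-0.03kg .$$
Now use $k\le2(k-1)$. ∎

### C. Proof of Theorem 3

Let $r_0=\lfloor k/(9600\varepsilon)\rfloor$, which is at least $4k$ for small $\varepsilon_0$. By (1), at least one of the following quantities $\Gamma$ is $\Omega(\Phi)$:

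1. $\Gamma=\Psi(nd,k/\varepsilon)$.
2. $\Gamma=\Psi(nr,k^2/(\varepsilon^2r))$ for some $4k\le r\le\min\{d,r_0\}$.

Indeed, a maximizer above $r_0$ in the definition of $\Phi$ gives the first case. Any other maximizer gives the second, after raising it to $4k$ if necessary. By the choice of $C_0$, we may assume $\Gamma\ge C_2kd/\varepsilon^2$ for a large constant $C_2$, which is chosen last. In case 1 put $r=d$.

Let $x\le y$ attain $\Gamma$ in the definition of $\Psi$. Put $R=z(y)/z(x)$, which may be infinite, and $B=\lceil y/x\rceil\le2y/x$. Scale $f$ so that $f(y)=1$.

At a position with pair $(u,v)\in\{0,\dots,B\}^2$, Alice's entry is $\min\{ux,y\}$ and Bob's entry is $-\min\{vx,y\}$. A noise pair gives $|A_{i,j}|\le R^{-1/2}$. The pairs $(B,0)$ and $(0,B)$ give $|A_{i,j}|=1$. The pairs $(0,0)$ and $(B,B)$ give zero.

**A test.** Run the protocol of Lemma 6. For each $j\in[r]$, let Bob append a random bit with mean $P_{j,j}$. We condition on the public coins throughout. The resulting transcript satisfies
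$$\mathsf H(\Pi)=O(\mathcal C/s+r).\tag{2}$$

Choose a uniform set $J'\subseteq[r]$ of size $k-2$, and a uniform $j\in[r]\setminus J'$. Experiment 0 plants $J'$, and experiment 1 plants $J=J'\cup\{j\}$. In each case below, $A$ is good with probability at least $0.98$ in experiment 1.

In experiment 1, $j$ is uniform in $J$ given $J$ and the input. By Lemma 9, bit $j$ equals one with probability at least $0.62\cdot0.94>0.58$. In experiment 0 this probability is at most $k/(r-k+2)\le1/3$. Hence:

$(*)$ *The transcript distributions in the two experiments have total variation distance at least $1/5$, on average over $J'$, $j$ and the public coins.*

**Case 1: hidden large entries.** Let $m=\min\{n,\lfloor c_1Rk/(\varepsilon d)\rfloor\}$ for a small constant $c_1$. Since $C_2kd/\varepsilon^2\le\Gamma\le\min\{nd,Rk/\varepsilon\}$, we have
$$m\ge k/\varepsilon^2,\qquad md/R\le c_1k/\varepsilon,\qquad d/R\le c_1,\qquad md/B^2=\Omega(\Gamma).$$
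Fill the first $m$ rows with independent noise pairs and the other rows with zeros. To plant a column, overwrite the pair in an independent uniform row of $[m]$ with $(B,0)$.

We check that $A$ is good. Write $A=A_0+S$, where $A_0$ is the matrix before overwriting. The entries in its first $m$ rows are i.i.d., so $\mathbb EA_0^TA_0$ has the form $uu^T+wI$. Moreover,
$$\begin{aligned}\mathbb E\|A_0^TA_0-\mathbb EA_0^TA_0\|_F^2&\le d^2m/R^2\le c_1^2k,\\ \|A_0^TS\|_F^2&\le4kd/R\le4c_1k,\\ \mathbb E\|S^TS-I_J\|_F^2&\le9c_1k+16k^2/m\le(9c_1+16\varepsilon^2)k.\end{aligned}$$
The last line holds because the planted entries of $S$ are within $\sqrt{c_1}$ of 1, and two of them share a row with probability $1/m$.

Take $g=1$. For small $c_1$ and $\varepsilon_0$, Markov's inequality gives $\|E\|_F\le\sqrt k/100$ with probability $0.98$. Also $\varepsilon\|A\|_F^2\le(c_1+\varepsilon)k\le k/100$. Since $|\mathrm{tr}(P'E)|\le\sqrt k\|E\|_F$, the matrix is then good.

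Now fix the $k-2$ positions overwritten in experiment 0. Let $D$ list the edges at all noise positions, and let $Z_e$ be the pair at position $e$. By (F3), in experiment 0,
$$\sum_eI(\Pi;Z_e\mid D)\le\mathsf H(\Pi).$$
Given $D_{-e}$, the players can privately draw all noise pairs other than $Z_e$, so Lemma 7 applies. By convexity, overwriting position $e$ moves the transcript distribution by squared Hellinger distance $O(B^2I(\Pi;Z_e\mid D))$.

The extra position in experiment 1 is uniform among $m(d-k+2)$ choices. So $(*)$ gives
$$\mathsf H(\Pi)=\Omega(md/B^2)=\Omega(\Gamma).$$
Since $\Gamma\ge C_2d$, equation (2) yields $\mathcal C=\Omega(s\Gamma)$.

**Case 2: slightly heavier columns.** For a large constant $C_1$, put
$$\delta=\frac{1200\,\varepsilon r}{k}\le\frac18,\qquad q=\max\Big\{\frac1R,\ \frac{C_1\ln r}{\delta^2n}\Big\}.$$
The bound $\Gamma\ge C_2kd/\varepsilon^2$ implies $n\ge C_2k/\varepsilon^2$ and $R\ge C_2$. Hence $\delta^2n\ge C_2r$, and so $q\le1/64$.

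Each position of $[n]\times[r]$ is independently *special* with probability $q$. Otherwise it gets a noise pair. A special position gets a pair in $\{0,B\}^2$ with uniform marginals. Its two coordinates differ with probability $(1+\delta)/2$ in a planted column, and with probability $1/2$ elsewhere.

We check that $A$ is good. Given $J$, its entries are independent and satisfy
$$|A_{i,j}|\le1,\qquad\mathbb EA_{i,j}^2\le2q,\qquad|\mathbb EA_{i,j}|\le2\sqrt q .$$
Planting raises the second moment by $q\delta/2$ and changes the mean by at most $q\delta/2$. So it raises the variance by an amount between $q\delta/4$ and $q\delta$. All rows have the same mean, and therefore
$$\mathbb EA^TA=uu^T+wI_{[r]}+gI_J,\qquad nq\delta/4\le g\le nq\delta .$$

Let $E=A^TA-\mathbb EA^TA$. Since $nq\delta^2\ge C_1\ln r$, Bernstein's inequality gives $\max_j|E_{j,j}|\le g/200$ with probability $0.99$. In that event,
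$$\varepsilon\|A\|_F^2\le3\varepsilon nqr\le kg/100 .$$
The off-diagonal part of $E$ has expected squared Frobenius norm at most $4r^2q^2n$. With probability $0.99$ its Frobenius norm is at most $20rq\sqrt n$. This is at most $\sqrt k\,g/200$, because $n\ge C_2k/\varepsilon^2$. So $A$ is good with probability $0.98$.

Fix $J'$. All information below is measured in experiment 0. Let $T$ be the set of special positions, and let $T_j$ be its part in column $j$. Let $D$ record $T$ and the edges at all other positions. Given $D$, the pairs $Z_e$ are independent. Define
$$\iota_e=I(\Pi;Z_e\mid D,Z_{T\setminus e},\,e\notin T),\qquad \iota_e^*=I(\Pi;Z_e\mid D,Z_{T\setminus e},\,e\in T).$$
By (F3),
$$(1-q)\sum_e\iota_e=\sum_eI(\Pi;Z_e\mid D,Z_T)\le\mathsf H(\Pi).\tag{3}$$

The variables $(D_{-e},Z_{T\setminus e})$ are independent of everything at position $e$. Fixing them leaves a private-coin protocol with the single input pair $Z_e$. For $e$ outside the columns of $J'$, Lemma 7 therefore gives
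$$\iota_e^*=O(B^2\iota_e).\tag{4}$$

Now fix $j\notin J'$. The variables $(D,Z_{T\setminus T_j})$ have the same law in both experiments. Fixing them leaves a private-coin protocol with input $Z_{T_j}$. Identify $\{0,B\}$ with $\{\pm1\}$. This input has correlation $0$ in experiment 0 and $-\delta$ in experiment 1.

Let $\Pi^{(0)}$ and $\Pi^{(1,j)}$ be the transcript distributions in the two experiments. By convexity of divergence, Lemma 8, (F3) and (4),
$$\begin{aligned}\mathrm{KL}(\Pi^{(0)}\|\Pi^{(1,j)})&\le5\delta^2I(\Pi;Z_{T_j}\mid D,Z_{T\setminus T_j})\\&\le5\delta^2q\sum_{e\text{ in column }j}\iota_e^*=O(\delta^2qB^2)\sum_{e\text{ in column }j}\iota_e .\end{aligned}$$
By (3), the average of the right side over $j$ is $O(\delta^2qB^2\mathsf H(\Pi)/r)$. By $(*)$ and Pinsker's inequality, the average of the left side over $J'$ and $j$ is $\Omega(1)$. Hence
$$\mathsf H(\Pi)=\Omega\Big(\frac r{\delta^2qB^2}\Big)=\Omega\Big(\frac{x^2}{y^2}\min\Big\{\frac{Rk^2}{\varepsilon^2r},\frac{nr}{\ln r}\Big\}\Big)=\Omega\Big(\frac\Gamma{\ln r}\Big).$$
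Finally, $r\le k/\varepsilon$, so $\Gamma/\ln r\ge C_2r$. Equation (2) yields $\mathcal C=\Omega(s\Gamma/\log(k/\varepsilon))$. ∎

## VIII. Conclusions

For monotone functions of signed data, with $k\ge2$, $d\ge4k$ and small $\varepsilon$, there are two possibilities. Either $\tilde O(skd/\varepsilon^2)$ bits suffice, or the communication complexity is $\tilde\Theta(s\Phi)$. In the second case the cost comes from finding a few large entries, or from finding a few slightly heavier columns.

We do not claim that the term $skd/\varepsilon^2$ is optimal. The lower bound does not cover $k=1$, because our instances use one dimension for the mean row. It also does not cover nonnegative local matrices, or functions such as the cosine whose magnitude is not monotone.
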